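# AN ELEMENTARY PROOF OF THE DECONVOLUTION RATE ON $SO(N)$

Claude

*Autonomous unpublished manuscript*

Kim (1998) obtained a rate of convergence for a Fourier series deconvolution estimator on $SO(N)$. It applies when the density has square-integrable derivatives of a given order, and the inverses of the Fourier coefficients of the known error law grow at most like a power of the dimension of the representation. This paper gives a short proof of that theorem. One number controls both bias and variance: the highest frequency of a representation under rotations of a coordinate plane. Weyl's dimension formula, the formula for the eigenvalues of the Laplacian and eigenvalue asymptotics are not used. The resulting bound has explicit constants, holds for every sample size and does not require the observed density to be bounded. Kim's pointwise consistency theorem also follows, under its original hypotheses.

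*AMS subject classifications.* Primary 62G05; secondary 43A77, 22E46.

*Key words and phrases.* Deconvolution, irreducible representations, lowering operators, mean integrated squared error, rotation group.

**1. Introduction.** On the real line, a location mixture has a density of the form

$$\int f_\varepsilon(y-x)f_X(x)\,dx. \tag{1.1}$$

Recovering $f_X$ when $f_\varepsilon$ is known is the classical deconvolution problem; see Zhang (1990) and Fan (1991). When the data are orientations, as in Downs (1972), addition gives way to matrix multiplication, and one observes

$$Y=X\varepsilon, \tag{1.2}$$

where $X$ and $\varepsilon$ are independent random elements of the rotation group $SO(N)$.

Kim (1998) estimated the density $f_X$ in (1.2) by a truncated Fourier series. Put $D=N(N-1)/2$ and $k=\lfloor N/2\rfloor$. Suppose that $f_X$ has $s\ge1$ square-integrable derivatives and that $Y$ has a bounded density. Suppose also that, in each irreducible representation of dimension $d$, the Fourier coefficient of $\varepsilon$ has an inverse of norm $O(d^u)$, where $u\ge0$. His main theorem says that, with a suitable truncation, the mean integrated squared error from $n$ observations is

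$$O\bigl(n^{-2s/(2s+\kappa)}\bigr),\qquad \kappa=(D-k)u+D. \tag{1.3}$$

The original proof starts from Weyl's formula for the dimensions. It sums their powers by passing to an integral of Selberg type, and then bounds the variance uniformly over the group. The bias is handled with the explicit eigenvalues of the Laplacian and a lemma of Hendriks (1990).

We show that none of these steps is needed. The estimator retains exactly those representations in which the rotation of a coordinate plane has frequencies between $-m$ and $m$. A discarded representation contains a higher frequency, and this bounds the bias. In a retained representation, an operator that lowers the frequency by one vanishes after $2m+1$ applications. This bounds the dimension, and with it the variance.

Section 2 fixes the notation for Fourier analysis on $SO(N)$. Section 3 defines the estimator and states the results, and Section 4 gives two examples. Section 5 compares the argument with earlier work and identifies the ideas that are borrowed. The complete proofs are in Section 6, and the textbook facts about representations that they use are listed in the Appendix.

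**2. Preparation.** Let $G$ be a compact Lie group with Haar probability measure $dg$. Let $U_j$, $j\in J$, be its inequivalent irreducible unitary representations, and let $d_j$ be their dimensions. The *Fourier transform* of an integrable function is

$$\hat f(j)=\int_G U_j(g^{-1})f(g)\,dg .$$

By the Peter–Weyl theorem, every $f\in L^2(G)$ satisfies

$$f=\sum_{j\in J}d_j\operatorname{tr}\{U_j(\cdot)\hat f(j)\},\qquad \|f\|_2^2=\sum_{j\in J}d_j\|\hat f(j)\|_{\rm HS}^2, \tag{2.1}$$

and the coefficients in such an $L^2$ expansion are unique. Here $\|A\|_{\rm HS}^2=\operatorname{tr}A^*A$. For a random element $Z$ of $G$ we write $\hat f_Z(j)=EU_j(Z^{-1})$, whether or not $Z$ has a density.

2.1. *Specialization to $SO(N)$.* Let $G=SO(N)$ with $N\ge2$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbf R^N$. The matrix

$$L_{ab}=e_ae_b^t-e_be_a^t$$

generates the rotations of the $(a,b)$ coordinate plane. The set $\mathcal B=\{L_{ab}:a<b\}$ is a basis of the skew symmetric matrices, orthonormal for the inner product $-\frac12\operatorname{tr}LM$. For a representation $U$, let $\dot U(L)$ be the derivative of $U(e^{\theta L})$ at $\theta=0$.

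The commuting Hermitian matrices

$$-i\dot U(L_{12}),\quad -i\dot U(L_{34}),\quad\dots,\quad -i\dot U(L_{2k-1,2k})$$

have joint eigenvalues in $\mathbf Z^k$. The lexicographically largest of these is the *signature* $j=(j_1,\dots,j_k)$ of $U$. Signatures label the irreducible representations one-to-one. They satisfy $j_1\ge\dots\ge j_k\ge0$ for odd $N$, and $j_1\ge\dots\ge j_{k-1}\ge|j_k|$ for even $N$; see Bröcker and tom Dieck (1985), Chapter VI. For an integer $m\ge0$, Kim's truncation set is

$$J_m=\{j\in J:|j_1|\le m\}.$$

Every coordinate of $j\in J_m$ lies in $[-m,m]$, so

$$\#J_m\le(2m+1)^k. \tag{2.2}$$

We write $S_mf$ for the sum of the terms with $j\in J_m$ in the expansion (2.1).

Let $\partial_Lf(g)$ be the derivative of $f(ge^{\theta L})$ at $\theta=0$. For an integer $s\ge1$, call $f$ *$s$-smooth* if its derivatives of orders $0,\dots,s$ exist, either everywhere or in the weak sense, and are square-integrable. In that case put

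$$|f|_s^2=\sum_{M_1,\dots,M_s\in\mathcal B}\|\partial_{M_1}\cdots\partial_{M_s}f\|_2^2 .$$

This covers Kim's smoothness hypothesis, in the sense in which his proof uses it. In Section 6 we verify that

$$|f|_s^2=\sum_{j\in J}\lambda_j^s\,d_j\|\hat f(j)\|_{\rm HS}^2, \tag{2.3}$$

where $\lambda_j$ is the eigenvalue of $-\sum_{L\in\mathcal B}\partial_L^2$ on the entries of $U_j$. For noninteger $s>0$ we take (2.3) as the definition, as usual, and call $f\in L^2$ $s$-smooth if the series is finite.

**3. The deconvolution problem and main results.** Let $Y_1,\dots,Y_n$ be independent copies of $Y=X\varepsilon$, where $X$ has density $f_X$ and is independent of $\varepsilon$. The law of $\varepsilon$ is known and need not have a density. We assume that each $\hat f_\varepsilon(j)$ has an inverse $A_j$, and that for some $C>0$ and $u\ge0$,

$$\|A_j\|_{\rm op}\le Cd_j^u\qquad\text{for all }j\in J. \tag{3.1}$$

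Kim's estimator is

$$f_X^n(g)=\frac1n\sum_{l=1}^nK_m(Y_l^{-1}g),\qquad K_m(g)=\sum_{j\in J_m}d_j\operatorname{tr}\{U_j(g)A_j\}. \tag{3.2}$$

For $j\in J_m$, the Fourier coefficient of $K_m(Y^{-1}\cdot)$ is $A_jU_j(Y^{-1})$. By independence its mean is $A_j\hat f_\varepsilon(j)\hat f_X(j)=\hat f_X(j)$. Hence

$$Ef_X^n=S_mf_X. \tag{3.3}$$

The order of the factors needs a comment. Formula (3.2) is Kim's kernel form (3.4). His series form (3.3) equals $n^{-1}\sum_lK_m(gY_l^{-1})$, and it belongs to the model $Y=\varepsilon X$, in which $\hat f_Y=\hat f_X\hat f_\varepsilon$. That estimator is again an average of translates of $K_m$ with mean $S_mf_X$. Since the proofs use nothing else about the estimator, the results below hold for both versions.

3.1. *Consistency and rates.* The exponent $\kappa$ is that of (1.3), and the statements are numbered as in Kim (1998). The main result is Theorem 3.2.

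THEOREM 3.1. *Suppose that (3.1) holds and that the density $f_Y$ of $Y$ is bounded. If $m\to\infty$ and $m^\kappa=o(n)$, then*

$$E|f_X^n(g)-f_X(g)|^2\to0$$

*at every $g$ for which $S_mf_X(g)\to f_X(g)$.*

THEOREM 3.2. *Suppose that (3.1) holds and that $f_X$ is $s$-smooth for some $s>0$. Then, for all $n\ge1$ and $m\ge0$,*

$$E\|f_X^n-f_X\|_2^2\le\frac{C^2(2m+1)^\kappa}{n}+\frac{|f_X|_s^2}{(m+1)^{2s}}. \tag{3.4}$$

*In particular, any $m$ of exact order $n^{1/(2s+\kappa)}$ gives the rate (1.3), and $m=\lfloor n^{1/(2s+\kappa)}\rfloor$ gives*

$$E\|f_X^n-f_X\|_2^2\le\bigl(3^\kappa C^2+|f_X|_s^2\bigr)\,n^{-2s/(2s+\kappa)}. \tag{3.5}$$

If there is no error, then every $A_j$ is an identity matrix, and we may take $C=1$ and $u=0$. This recovers the rate of Hendriks (1990) on $SO(N)$.

COROLLARY 3.3. *If $\varepsilon$ is the identity, $f_X$ is $s$-smooth and $m=\lfloor n^{1/(2s+D)}\rfloor$, then*

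$$E\|f_X^n-f_X\|_2^2\le\bigl(3^D+|f_X|_s^2\bigr)\,n^{-2s/(2s+D)}.$$

**4. Examples.** The first example has $u>0$. The second shows that dropping the boundedness of $f_Y$ enlarges the scope of Theorem 3.2.

4.1. *Half turns in $SO(3)$.* Here $d_j=2j+1$ and $\kappa=2u+3$. Let $\varepsilon$ be a half turn about a uniformly distributed axis. This is the three-dimensional version of the example that Kim takes from Rosenthal (1994). The law of $\varepsilon$ is invariant under conjugation, so $\hat f_\varepsilon(j)$ is a scalar matrix. Its trace is $\sum_{q=-j}^je^{iq\pi}=(-1)^j$. A product of $p$ independent half turns therefore satisfies (3.1) with $C=1$ and $u=p$. For $s$-smooth $f_X$ the rate is $n^{-2s/(2s+2p+3)}$.

4.2. *An unbounded density.* Let $N\ge3$, let $\varepsilon$ be the identity $I$, and take $f_X(g)$ proportional to $\|g-I\|_{\rm HS}^{-1/4}$. Its weak first derivatives are $O(\|g-I\|_{\rm HS}^{-5/4})$, and they are square-integrable because $D>5/2$. Theorem 3.2 gives the rate $n^{-2/(2+D)}$, although $f_Y=f_X$ is unbounded.

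**5. Discussion.** Kim and Richards (2001) extended deconvolution density estimation to compact Lie groups; see also Applebaum (2013). Related problems are studied by Koo and Kim (2008), Bigot, Christophe and Gadat (2011), Jeon, Park and Van Keilegom (2022) and Kennerland (2026).

The shortest route to (1.3) that we can assemble from this literature computes the risk by (2.1), as Bigot, Christophe and Gadat do in their model. It then quotes

$$d_j=O\bigl((1+|j|)^{(D-k)/2}\bigr),\qquad \lambda_j\ge|j|^2 ,$$

where $|j|$ is the Euclidean length of the signature; see Sugiura (1971) and Applebaum (2013), Section 4.2. These inequalities carry the group-theoretic content of the theorem. They are deduced from Weyl's dimension formula, itself normally derived from the character formula, and from the expression of $\lambda_j$ in terms of roots. The eigenvalue count $\sum_{j\in J_m}d_j^2=O(m^D)$ is not by itself a substitute. It yields only $d_j=O(m^{D/2})$, which gives $Du+D$ in place of $\kappa$.

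Section 6 proves what is needed of both inequalities directly, from the generator of one plane rotation. It uses no root systems, characters or asymptotics, and it treats odd and even $N$ together. We have not seen the theorem proved in this way.

The individual devices are classical, and Lemmas 6.1 and 6.2 are known inequalities up to constants. The sum in Lemma 6.1 is the Casimir operator. Generating a representation by lowering operators is the basic step of highest weight theory [Humphreys (1972), Sections 7 and 20], and the form used in Lemma 6.2 is the one underlying generalized Verma modules [Lepowsky (1977)]. Much finer counts of monomials in lowering operators are known; see, for example, Feigin, Fourier and Littelmann (2010). The bound on the integrated variance is the usual one for kernel estimators [Tsybakov (2009), Section 1.2]. Our contribution is to observe that the crudest count of monomials already gives the exponent $\kappa$, and to reduce the whole proof to that count. We make no claim about minimax lower bounds or about the best constants.

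**6. Proofs.** The first lemma identifies $|j_1|$ as the highest frequency in every coordinate plane.

LEMMA 6.1. *For every $j\in J$ and $L\in\mathcal B$, we have $\|\dot U_j(L)\|_{\rm op}=|j_1|$. Moreover,*

$$\sum_{L\in\mathcal B}\dot U_j(L)^*\dot U_j(L)=\lambda_jI,\qquad\text{with }\lambda_j\ge j_1^2. \tag{6.1}$$

PROOF. By definition, $j_1$ is the largest eigenvalue of $-i\dot U_j(L_{12})$. For $N=2$ we have $d_j=1$, and the first claim follows. For $N\ge3$, signed permutation matrices of determinant 1 conjugate $L_{12}$ to each $L_{ab}$ with $a\ne b$, including $L_{21}=-L_{12}$. The Hermitian matrices $-i\dot U_j(L_{ab})$ thus share one spectrum, which is symmetric about zero and has largest element $j_1$.

The sum in (6.1) is the same for every orthonormal basis of the skew symmetric matrices, and conjugation by $g$ takes $\mathcal B$ to another such basis. The sum therefore commutes with every $U_j(g)$, and it is a scalar by Schur's lemma. This scalar is the $\lambda_j$ of Section 2, because $-\partial_L^2U_j=U_j\,\dot U_j(L)^*\dot U_j(L)$. Each summand is positive semidefinite with norm $j_1^2$, so $\lambda_j\ge j_1^2$. □

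The second lemma shows that bounded frequencies force a small dimension. Put $r_N=(D-k)/2$, so that $r_1=r_2=0$ and $r_N=r_{N-2}+N-2$.

LEMMA 6.2. *Let $U$ be an irreducible unitary representation of $SO(N)$ on $V$, and let $m\ge0$ be an integer. If $\|\dot U(L)\|_{\rm op}\le m$ for all $L\in\mathcal B$, then*

$$\dim V\le(2m+1)^{r_N}.$$

PROOF. We use induction on $N$. For $N\le2$ the group is abelian and $\dim V=1$. Let $N\ge3$. For a complex skew symmetric matrix $M$, abbreviate $\dot U(M)v$ to $Mv$; products will mean successive application. Set

$$F_a=L_{1a}-iL_{2a},\qquad 3\le a\le N,$$

and let $\bar F_a$ be its complex conjugate. Matrix multiplication gives

$$[F_a,F_b]=0,\qquad [L_{12},F_a]=-iF_a,\qquad [L_{12},\bar F_a]=i\bar F_a .$$

Thus $F_a$ lowers the eigenvalues of $H=-i\dot U(L_{12})$ by one, and $\bar F_a$ raises them by one. These eigenvalues lie in $[-m,m]$, so $F_a^{2m+1}v=0$ for all $v\in V$.

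The copy of $SO(N-2)$ that fixes $e_1$ and $e_2$ commutes with $L_{12}$, so it preserves the top eigenspace of $H$. Choose a subspace $W$ of that eigenspace on which it acts irreducibly. By induction, $\dim W\le(2m+1)^{r_{N-2}}$. Let $V'$ be the span of the vectors

$$F_3^{p_3}\cdots F_N^{p_N}w,\qquad 0\le p_a\le2m,\quad w\in W.$$

Then $V'$ is invariant under each $F_a$, and

$$\dim V'\le(2m+1)^{N-2}\dim W\le(2m+1)^{r_N}.$$

It remains to show that $V'=V$.

Call $v\in V'$ *good* if $Mv\in V'$ for every complex skew symmetric $M$. The good vectors form a subspace. Every $w\in W$ is good, because $M$ is a linear combination of matrices of three kinds: $L_{12}$ and the $L_{ab}$ with $a,b\ge3$, which preserve $W$; the $\bar F_a$, which annihilate $W$; and the $F_a$, which preserve $V'$. If $v$ is good, then so is $F_av$, since

$$MF_av=F_a(Mv)+[M,F_a]v\in V'.$$

Hence all of $V'$ is good. It is thus a nonzero invariant subspace, and $V'=V$ by irreducibility. □

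The two lemmas give $d_j^2\le(2m+1)^{D-k}$ for $j\in J_m$. Using (2.1), the inequality $\|A_j\|_{\rm HS}^2\le d_j\|A_j\|_{\rm op}^2$, (3.1) and (2.2), we obtain

$$\|K_m\|_2^2\le C^2\sum_{j\in J_m}d_j^{2+2u}\le C^2(2m+1)^{k+(D-k)(1+u)}=C^2(2m+1)^\kappa. \tag{6.2}$$

PROOF OF THEOREM 3.1. By (3.3), the bias at $g$ is $S_mf_X(g)-f_X(g)$, which tends to zero. By the invariance of Haar measure, the variance is at most

$$\frac1n\int|K_m(y^{-1}g)|^2f_Y(y)\,dy\le\frac{\|f_Y\|_\infty\|K_m\|_2^2}{n}.$$

This tends to zero by (6.2). □

PROOF OF THEOREM 3.2. We first verify (2.3) for integer $s$. Integration by parts gives

$$\widehat{\partial_Lf}(j)=\dot U_j(L)\hat f(j),\qquad L\in\mathcal B;$$

see the Appendix. By (6.1), every $d_j\times d_j$ matrix $B$ satisfies

$$\sum_{L\in\mathcal B}\|\dot U_j(L)B\|_{\rm HS}^2=\lambda_j\|B\|_{\rm HS}^2 .$$

Applying these two identities $s$ times, together with (2.1), gives (2.3).

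The estimator is an average of $n$ independent, identically distributed translates of $K_m$. Each has norm $\|K_m\|_2$ and mean $S_mf_X$, so

$$E\|f_X^n-f_X\|_2^2=\frac{\|K_m\|_2^2-\|S_mf_X\|_2^2}{n}+\sum_{j\notin J_m}d_j\|\hat f_X(j)\|_{\rm HS}^2 .$$

The first term is at most $C^2(2m+1)^\kappa/n$ by (6.2). For $j\notin J_m$, Lemma 6.1 gives $\lambda_j\ge(m+1)^2$, so the second term is at most $(m+1)^{-2s}|f_X|_s^2$ by (2.3). This proves (3.4).

Finally, let $t=n^{1/(2s+\kappa)}\ge1$, so that $t^\kappa/n=t^{-2s}$. If $m$ has exact order $t$, both terms of (3.4) are $O(t^{-2s})$. If $m=\lfloor t\rfloor$, then $2m+1\le3t$ and $m+1\ge t$, which gives (3.5). □

## APPENDIX

**Standard facts.** A *unitary representation* $U$ is a continuous homomorphism from the group to the unitary operators on a finite-dimensional complex inner product space $V\ne\{0\}$. It is *irreducible* if $\{0\}$ and $V$ are its only invariant subspaces. A nonzero invariant subspace of least dimension is always irreducible. *Schur's lemma* states that an operator commuting with an irreducible representation is a scalar. In particular, irreducible representations of abelian groups have dimension one.

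Every representation of $SO(N)$ is smooth. The map $L\mapsto\dot U(L)$ is linear and takes real skew symmetric matrices to skew Hermitian operators. It satisfies

$$U(e^{L})=e^{\dot U(L)},\qquad \dot U([L,M])=[\dot U(L),\dot U(M)],\qquad \dot U(gLg^{-1})=U(g)\dot U(L)U(g)^{-1},$$

where $[L,M]=LM-ML$. We extend $\dot U$ to complex skew symmetric matrices by linearity. Since every rotation is an exponential, $U$ and $\dot U$ have the same invariant subspaces. For these facts and the Peter–Weyl theorem, see Bröcker and tom Dieck (1985), Chapters I–III.

For weak derivatives, the integration by parts in Section 6 holds by definition. For classical derivatives, recall that an everywhere differentiable function on an interval, with integrable derivative, is the integral of its derivative [Rudin (1987), Theorem 7.21]. Let $L\in\mathcal B$, and let $h$ be differentiable with $\partial_Lh$ integrable. Apply this fact on the closed curves $\theta\mapsto ge^{\theta L}$, $0\le\theta\le2\pi$, and average over $g$, to get $\int\partial_Lh\,dg=0$. Taking for $h$ the entries of $U_j(g^{-1})f(g)$ gives $\widehat{\partial_Lf}(j)=\dot U_j(L)\hat f(j)$.

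## REFERENCES

APPLEBAUM, D. (2013). Smoothness of densities on compact Lie groups. *Rend. Sem. Mat. Univ. Politec. Torino* **71** 197–208.

BIGOT, J., CHRISTOPHE, C. and GADAT, S. (2011). Random action of compact Lie groups and minimax estimation of a mean pattern. arXiv:1110.2961.

BRÖCKER, T. and TOM DIECK, T. (1985). *Representations of Compact Lie Groups*. Springer, New York.

DOWNS, T. D. (1972). Orientation statistics. *Biometrika* **59** 665–676.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

FEIGIN, E., FOURIER, G. and LITTELMANN, P. (2010). PBW filtration and bases for irreducible modules in type $A_n$. arXiv:1002.0674.

HENDRIKS, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.* **18** 832–849.

HUMPHREYS, J. E. (1972). *Introduction to Lie Algebras and Representation Theory*. Springer, New York.

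JEON, J. M., PARK, B. U. and VAN KEILEGOM, I. (2022). Nonparametric regression on Lie groups with measurement errors. *Ann. Statist.* **50** 2973–3008.

KENNERLAND, E. (2026). Decompounding on compact symmetric spaces. arXiv:2604.15980.

KIM, P. T. (1998). Deconvolution density estimation on $SO(N)$. *Ann. Statist.* **26** 1083–1102.

KIM, P. T. and RICHARDS, D. ST. P. (2001). Deconvolution density estimation on compact Lie groups. *Contemp. Math.* **287** 155–171.

KOO, J.-Y. and KIM, P. T. (2008). Asymptotic minimax bounds for stochastic deconvolution over groups. *IEEE Trans. Inform. Theory* **54** 289–298.

LEPOWSKY, J. (1977). A generalization of the Bernstein–Gelfand–Gelfand resolution. *J. Algebra* **49** 496–511.

ROSENTHAL, J. S. (1994). Random rotations: characters and random walks on $SO(N)$. *Ann. Probab.* **22** 398–423.

RUDIN, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

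SUGIURA, M. (1971). Fourier series of smooth functions on compact Lie groups. *Osaka J. Math.* **8** 33–47.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

ZHANG, C. H. (1990). Fourier methods for estimating mixing densities and distributions. *Ann. Statist.* **18** 806–830.
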